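# A universality result for non-convex variational and optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a superlinear polynomial lagrangian of degree four, in dimension 441, for which the set of initial points admitting a minimizer is not Borel, and has every analytic subset of $[0,1]$ as its trace on some segment. We also prove that if $h$ is lower semicontinuous, superlinear and convex at zero, but not almost convex, then for suitable boundary data the smooth potentials $g\ge0$ for which $\int g(x)+h(x')\,dt$ has a minimizer do not form a Borel set.

**Key–Words:** Calculus of variations, optimal control, non-convex integrals, almost convexity, analytic sets

## 1 Introduction

The first question about an optimal control problem is whether it has a solution. Under convexity and coercivity the answer is classical, see e.g. [10]. Without convexity, minimizing sequences may oscillate, and the minimum may be attained for some data but not for others. One would like a criterion which separates the two cases.

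We study this question for the simplest dynamics, $x'=u$. This is the autonomous Lagrange problem $(\mathcal{CVP})$ of minimizing

$$I(x):=\int_a^b L(x(t),x'(t))\,dt \tag{1}$$

over the arcs

$$x(\cdot)\in W^{1,1}([a,b],\mathbb R^n),\qquad x(a)=A,\quad x(b)=B. \tag{2}$$

Here $L:\mathbb R^n\times\mathbb R^n\to[0,\infty]$, and a state constraint $x(t)\in\Omega$ is imposed by setting $L(s,\cdot)=\infty$ for $s\notin\Omega$. The problem is *solvable* if the infimum is attained. The lagrangian is *superlinear* if $L(s,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly in $s$. When $L(s,v)=g(s)+h(v)$, we call $g$ the *potential*. We say that $h$ is *convex at zero* if $h^{**}(0)=h(0)$, where $h^{**}$ is the bipolar of $h$.

Many sufficient conditions for solvability without convexity are known. They include linearity in the state [19], concavity in the state [8], [20] and, recently, a condition of Palais–Smale type [11]. For generic existence see [23]. When $n=1$, convexity at zero suffices for a lower semicontinuous (lsc) superlinear lagrangian (see [13], [7]), and for some scalar problems necessary and sufficient conditions are available [16]. For $n>1$, Carlota and Ornelas [7] replaced convexity by *almost convexity*, a notion which originates in [9]. Carlota and Chá [6] carried this result over to control-affine systems. It is natural to look for a necessary and sufficient condition beyond almost convexity, at least for very regular lagrangians.

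Our purpose is to show how complicated any such condition must be. Recall that an *analytic* (or Suslin) set is a continuous image of a Borel subset of a Polish space. Our main results are the following.

**Universality** (Theorems 13 and 15). There is one superlinear lagrangian $g(s)+h(v)$, with $n=441$, such that $g,h\ge0$ are polynomials of degree four with integer coefficients, $h(0)=0$, and the following holds. With $[a,b]=[0,1]$ and $B=0$, every analytic subset of $[0,1]$ is the trace, on some segment, of the set of points $A$ for which the problem is solvable. The degree cannot be lowered. For another lagrangian of this kind, in another dimension, solvability along a computable sequence of rational initial points is $\Sigma^1_1$-complete, and so lies outside the arithmetical hierarchy.

**Dichotomy** (Theorems 16 and 17). Let $h$ be lsc, superlinear and convex at zero. If $h$ is almost convex, the problem is solvable for all smooth $g\ge0$, by [7]. In every other case there are boundary data for which the smooth $g\ge0$ giving a solvable problem form a complete analytic set. A similar alternative holds for continuous superlinear $L(s,v)$ which are convex at zero, after adding an lsc potential and taking the state constraint as the parameter.

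Consequently, even for the fixed polynomial above, solvability is not equivalent to a Borel condition on $A$. Nor is it equivalent to a condition of the form "a given Borel relation holds for all points, velocities, multipliers and arcs". These results concern specially chosen data and say nothing about generic ones. We have not tried to reduce the dimension 441.

The closest earlier work comes from outside the calculus of variations. Andretta and Marcone [2] proved that the continuous Cauchy problems having a global solution form a complete analytic set in dimension at least two. Asarin and Maler [3] and Bournez [5] let discontinuous, piecewise constant vector fields perform infinitely many steps of computation in finite time, and so recognized arithmetical and certain hyperarithmetical sets. Krishna et al. [15] proved that reachability with finitely many velocities among polyhedral obstacles is undecidable.

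We borrow the shrinking of the scale from [3], and the use of separate coordinates for each instruction from [15]. Storing digits in a real number [18], recurring counter machines [1] and reading a tree with one counter [12] are also known devices. So is the use of a potential to pin down the minimizers [4]. Here the data are polynomial, there are no constraints, and all absolutely continuous arcs compete. The complexity is produced by the lack of convexity, through Step 2 of the following strategy.

**Step 1.** Describe all analytic sets by one finite program, which accepts an input when some computation executes a marked instruction infinitely often.

**Step 2.** Replace "infinitely often" by the exact payment of a debt, in instalments no larger than the current scale of the computation. Once the scale has shrunk to zero, an unpaid remainder can be paid only by infinitely fast oscillation.

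**Step 3.** Identify the computations with the arcs which stay in a union $Z$ of coordinate subspaces and have their velocities in a finite set $U$.

**Step 4.** Write $Z$ and $U$ as the zero sets of quartic polynomials $g$ and $h$.

Section 2 collects what we need on almost convexity and on analytic sets. Section 3 contains the constructions, and section 4 the main results. In section 5 we apply them to double-well integrands and to a bilinear control system.

## 2 The Lagrange problem, almost convexity and analytic sets

**Definition 1** *A function $h:\mathbb R^n\to[0,\infty]$ is almost convex if, whenever $h^{**}(v)<h(v)$, there are $0\le\lambda\le1\le\Lambda$ and $\alpha\in[0,1]$ such that (with $0\cdot\infty=0$)*

$$(1-\alpha)\lambda+\alpha\Lambda=1,\qquad h^{**}(v)=(1-\alpha)\,h(\lambda v)+\alpha\,h(\Lambda v).$$

**Proposition 2** *(See [7, Th. 5], [6, Prop. 4].) If $L:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ is lsc and superlinear, and each $L(s,\cdot)$ is almost convex, then $(\mathcal{CVP})$ is solvable for all boundary data.*

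When $h$ is convex at zero, a failure of almost convexity can always be seen in a plane.

**Proposition 3** *Let $h:\mathbb R^n\to[0,\infty]$ be lsc, superlinear and convex at zero, but not almost convex. Then there are linearly independent vectors $\bar v,\bar w$, with*

$$m:=\tfrac12\big(h(\bar v+\bar w)+h(\bar v-\bar w)\big)<\infty,$$

*such that $\int h\,d\nu\ge m$ for every probability measure $\nu$ with barycenter $\bar v$. If equality holds and $\nu$ is carried by the plane spanned by $\bar v,\bar w$, then $\nu$ is carried by $\{\bar v+r\bar w:|r|\ge1\}$.*

**Proof:** We first find $w\ne0$ with $h^{**}(w)<h(w)$, such that $h^{**}$ is not finite and affine on any segment $[(1-\epsilon)w,(1+\epsilon)w]$. Let Definition 1 fail at $v$, so that $v\neq0$. If $r\mapsto h^{**}(rv)$ is not finite and affine near $r=1$, take $w=v$. Otherwise let $[\lambda,\Lambda]\subset[0,\infty)$ be the largest interval around $1$ on which it is affine. Then $h^{**}<h$ at one of the points $\lambda v$, $\Lambda v$. That point is nonzero, by convexity at zero, and we call it $w$.

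By [21, Cor. 3.47], $epi\,h^{**}=co\,epi\,h$. Consider the face of this closed convex set which contains $(w,h^{**}(w))$ in its relative interior. It contains no vertical segment, so it is the graph of $h^{**}$ over a convex set $F$ on which $h^{**}$ is affine. By superlinearity, $F$ is compact. By the choice of $w$, the affine hull of $F$ does not contain $0$.

The set $F_0:=\{u\in F:h(u)=h^{**}(u)\}$ is compact, and $F=co\,F_0$. Since $w\notin F_0$, the set $F_0$ is not convex. So it contains two distinct points $\bar v\pm\bar w$ and no point strictly between them. The line through these points misses $0$, hence $\bar v,\bar w$ are independent.

Now $m=h^{**}(\bar v)$, and Jensen's inequality gives $\int h\,d\nu\ge m$. If equality holds, the image of $\nu$ under $u\mapsto(u,h(u))$ is a probability measure on $epi\,h^{**}$ whose barycenter lies in our face. It is therefore carried by that face, so $\nu$ is carried by $F_0$. Finally, the affine hull of $F$ meets the plane exactly in the line $\bar v+\mathbb R\bar w$, since it misses $0$. □

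In particular, for $n=1$ such a function $h$ does not exist.

For descriptive set theory we refer to [14]. Put $\mathbb N=\{1,2,\dots\}$. A subset $S$ of a Polish space is *analytic-hard* if every analytic subset of $\mathbb N^{\mathbb N}$ is the preimage of $S$ under a continuous map. It is *complete analytic* if, in addition, it is analytic. The complement of an analytic-hard set is not analytic, so such a set is not Borel. A set is analytic-hard as soon as one of its continuous preimages is.

Spaces of nonempty compact sets carry the Hausdorff metric. For $\omega\in2^{\mathbb N}:=\{0,1\}^{\mathbb N}$, let $N(\omega)\le\infty$ be the number of ones in $\omega$, and set

$$G:=\{\omega\in2^{\mathbb N}:N(\omega)=\infty\}.$$

**Proposition 4** *(Hurewicz; see [14, Sect. 27.B].) The compact sets $K\subset2^{\mathbb N}$ which meet $G$ form a complete analytic set.*

**Proposition 5** *Let $P,X$ be Polish spaces, and let $F:P\times X\to[0,\infty]$ be Borel, and continuous in its first variable. Then the set of those $p$ for which $F(p,\cdot)$ attains its infimum is analytic.*

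**Proof:** The function $p\mapsto\inf F(p,\cdot)$ is upper semicontinuous. Hence $\{(p,x):F(p,x)\le\inf F(p,\cdot)\}$ is Borel, and our set is its projection. □

## 3 Basic constructions and auxiliary results

**Definition 6** *A program with $k$ registers is a finite directed graph, possibly with loops and multiple edges, together with an initial vertex $q_0$, a nonempty set of marked edges and, for each edge $e$, an affine map $\Phi_e:\mathbb R^k\to\mathbb R^k$ with rational coefficients.*

*A run from $\rho_0\in[0,1]^k$ is an infinite path $e_1,e_2,\dots$ starting at $q_0$ such that all the points $\rho_j:=\Phi_{e_j}(\rho_{j-1})$ lie in $[0,1]^k$. The program accepts $\rho_0$ if some run from $\rho_0$ uses marked edges infinitely often.*

Let $\mathcal P_0$ be the program with registers $(y,c,w)$, vertices $q_0,q_1,q_2$ and the following eight edges, where $\beta\in\{0,1\}$.

| edge | image of $(y,c,w)$ |
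|---|---|
| $q_0\to q_1$ and $q_0\to q_2$ | $(y,\ c,\ w)$ |
| $q_1\to q_1$ | $(y,\ 5c-4,\ w)$ |
| $q_1\to q_0$ (two edges) | $(y,\ 5c-2\beta,\ w/2)$ |
| $q_2\to q_2$ | $(y,\ 5c-4,\ 2w)$ |
| $q_2\to q_0$ (two edges, marked) | $(2y-\beta,\ 5c-2\beta,\ 2w-3/2)$ |

Define

$$S:=\{(y,c)\in[0,1]^2:\ \mathcal P_0\text{ accepts }(y,c,1/2)\}. \tag{3}$$

**Proposition 7** *For every analytic $E\subset[0,1]$ there is $c\in[0,1]$ such that $E=\{y:(y,c)\in S\}$.*

**Proof:** The sequences $(\beta_j)\in2^{\mathbb N}$ with $\sum\beta_j2^{-j}\in E$ form an analytic set. So they are the first components of the infinite branches of some tree on $\{0,1\}\times\mathbb N$ [14, Sect. 25.A]. Adding all nodes of length one, we may assume that the tree is infinite. Number its nodes $0,1,2,\dots$ so that each node comes after its parent, for instance by increasing sum of the entries in $\mathbb N$.

For $i\ge1$, let $i-l_i$ be the parent of the node $i$, and let $\beta(i)$ be the last binary entry of the node $i$. The *$i$-th word* consists of $l_i$ digits $4$ followed by the digit $2\beta(i)$. Let $c$ be the number whose expansion in base $5$ is the concatenation of these words.

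Suppose that a number $c'\in[0,1]$ has all its digits in $\{0,2,4\}$, and let $j\in\{0,2,4\}$. Then $5c'-j\in[0,1]$ exactly when $j$ is the first digit of $c'$, and in that case the map deletes this digit. Therefore a run from $(y,c,1/2)$ reads exactly the $i$-th word during its $i$-th excursion from $q_0$. We say that it *skips* the node $i$ if it passes through $q_1$, and *selects* it if it passes through $q_2$.

We claim that $w=2^{i'-i}$ at the start of the $i$-th excursion, where $i'$ is the last node selected (initially $i'=0$). This holds for $i=1$. Skipping is always possible and preserves the claim. Selecting first changes $w$ into $2^{i'-i+l_i}$. This number must be at most $1$, and the marked edge requires it to be at least $3/4$. So the register $w$ permits the selection exactly when $i'$ is the parent of $i$. It then takes the value $1/2$, as claimed.

Thus an accepting run selects the nodes $i_1,i_2,\dots$ of an infinite branch, and the registers $c,w$ permit every infinite branch. The register $y$ stays in $[0,1]$ exactly when $y=\sum_j\beta(i_j)2^{-j}$. □

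Now fix any program $\mathcal P$ with $k$ registers. We transform it into a graph $\Gamma$ with $k+2$ registers $(\rho,\varepsilon,z)$. Each edge $e$ of $\Gamma$ will carry an affine map $\Psi_e$ and two numbers $\theta_e\in\{1/2,1\}$ and $\delta_e\in\{0,1\}$.

**(G1)** Add at $q_0$ an unmarked *idle loop* carrying the identity. This does not change the accepted set. Call all the edges now present *old*.

**(G2)** Give each old edge the map $(\rho,\varepsilon,z)\mapsto(\Phi_e(\rho),\varepsilon/2,\varepsilon/2)$, with $\theta=1/2$, $\delta=0$.

**(G3)** Redirect each marked edge $e:p\to q$ to a new vertex $q_e$. Add at $q_e$ a *paying loop* with the map $(\rho,\varepsilon,z)\mapsto(\rho,\varepsilon,z+\varepsilon)$ and $\theta=\delta=1$. Add an *exit edge* $q_e\to q$ with the map $(\rho,\varepsilon,z)\mapsto(\rho,1,1)$ and $\theta=1$, $\delta=0$.

**(G4)** Subdivide every edge into four. The first piece keeps the data of the edge. The other three carry the identity, with $\theta=1$, $\delta=0$.

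By (G4), the undirected graph underlying $\Gamma$ has no loops, no multiple edges and no triangles. Runs of $\Gamma$ are defined as in Definition 6. To a run $e_1,e_2,\dots$ we attach the *masses* $\mu_0:=1/16$ and $\mu_j:=\theta_{e_j}\mu_{j-1}$, and we set

$$\text{duration}:=\sum_{j\ge1}\mu_{j-1},\qquad \text{payment}:=\sum_{j\ge1}\delta_{e_j}\mu_{j-1}.$$

**Proposition 8** *Let $\rho\in[0,1]^k$. Every run of $\Gamma$ from $(\rho,1,1)$ has duration at most $1$. There is such a run with payment $\mu_0$ if and only if $\mathcal P$ accepts $\rho$.*

**Proof:** The subdivision (G4) preserves payments and multiplies durations by at most $4$, so we argue before it.

Put $m_0:=\mu_0$, and let $m_i$ be the mass at the $i$-th arrival through a marked edge. Each old edge halves both the mass and $\varepsilon$, while exit edges reset $\varepsilon$ to $1$. So at this arrival

$$z=\varepsilon=m_i/m_{i-1},$$

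which is the inverse of an integer. The constraint $z\le1$ allows the paying loop to be used $l$ times if and only if $l\le m_{i-1}/m_i-1$. Each use pays $m_i$. Hence this visit pays at most $m_{i-1}-m_i$, and it can pay exactly this amount.

Deleting the paying loops and the exit edges from a run gives a run of $\mathcal P$, with the idle loop added. Conversely, every run of $\mathcal P$ lifts to a run which pays the largest possible amount at each visit. If there are only $i$ visits, the payment is at most $m_0-m_i<\mu_0$. If there are infinitely many, then $m_i\to0$ and the largest payments add up to $\mu_0$. This proves the equivalence.

The old edges contribute at most $2\mu_0$ to the duration. The paying loops contribute at most $\mu_0$, and the exit edges at most $\sum_{i\ge1}m_i\le\mu_0$. After (G4) the duration is at most $16\mu_0=1$. □

We next make the maps linear. Put $d:=2(k+2)$. For $r\in\mathbb R^d$ and $\eta\in\mathbb R^{k+2}$, let

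$$\sigma(r):=\sum_{i=1}^d r_i,\qquad \iota(\eta):=\frac{1}{k+2}\,(\eta_1,1-\eta_1,\dots,\eta_{k+2},1-\eta_{k+2}).$$

Then $\sigma(\iota(\eta))=1$. Moreover $\iota(\eta)\ge0$, coordinatewise, if and only if $\eta\in[0,1]^{k+2}$. For an edge $e$ of $\Gamma$, let $M_e$ be the linear map of $\mathbb R^d$ which is given on the hyperplane $\{\sigma=1\}$ by

$$r\mapsto\theta_e\,\iota\big(\Psi_e((k+2)(r_1,r_3,\dots,r_{d-1}))\big).$$

It has rational entries, and

$$M_e\,\iota(\eta)=\theta_e\,\iota(\Psi_e(\eta)),\qquad \sigma(M_er)=\theta_e\,\sigma(r). \tag{4}$$

A point $x$ of our state space $\mathbb R^n$ consists of one *block* $x_q\in\mathbb R^d$ for each vertex $q$ of $\Gamma$, and one further coordinate $x_*$, the *debt*. Define

$$g(x):=\sum|x_p|^2\,|x_q|^2,\qquad Z:=\{g=0\}, \tag{5}$$

where the sum runs over the pairs of distinct non-adjacent vertices. As there are no triangles, $x\in Z$ if and only if $x$ has at most one nonzero block, or exactly two which sit at the ends of an edge.

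For an edge $e:p\to q$ and $\xi\in\mathbb R^d$, define $W_e\xi\in\mathbb R^n$ by

$$(W_e\xi)_p=-\xi,\qquad (W_e\xi)_q=M_e\xi,\qquad (W_e\xi)_*=-\delta_e\,\sigma(\xi),$$

all other blocks being zero. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis of $\mathbb R^d$, put

$$U:=\{0\}\cup\bigcup_e\{W_e\mathbf e_1,\dots,W_e\mathbf e_d\},\qquad V:=\bigcup_e\{W_e\xi:\xi\ge0\}\supset U. \tag{6}$$

Finally, let $A(\rho)\in\mathbb R^n$ have block $\mu_0\,\iota(\rho,1,1)$ at $q_0$, all other blocks zero, and debt $\mu_0$. The map $A(\cdot)$ is affine, rational and injective.

**Proposition 9** *There is a polynomial $h\ge0$ of degree four, with rational coefficients, whose zero set is $U$ and which satisfies $h(v)\ge c_1|v|^4-c_2$ for some $c_1,c_2>0$.*

**Proof:** For $u=W_e\mathbf e_i$ with $e:p\to q$, consider the quadratic form

$$Q_u(v):=-\theta_e^{-1}\,(v_p)_i\;\sigma(v_q).$$

By (4), $Q_u(u)=1$. Also $Q_u(u')=0$ for every other $u'\in U$, because no other edge joins $p$ and $q$. With sums over $u\in U\setminus\{0\}$, set

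$$h(v):=g(v)+\Big|v-\sum Q_u(v)\,u\Big|^2+\Big|v\otimes v-\sum Q_u(v)\,u\otimes u\Big|^2. \tag{7}$$

Then $h$ vanishes on $U$.

If $v\in Z$, there is an edge $e:p\to q$ such that $Q_u(v)=0$ for all $u$ coming from the other edges. Put $\xi_i:=Q_{W_e\mathbf e_i}(v)$, so that $\sum Q_u(v)u=W_e\xi$.

If $h(v)=0$, then $v\in Z$ and $v=W_e\xi$. The entries of the last term of (7) with both indices in the block $p$ give $\xi_i^2=\xi_i$, and $\xi_i\xi_j=0$ for $i\ne j$. Hence $v\in U$.

The homogeneous quartic part of $h$ is obtained by replacing the middle term of (7) by $|\sum Q_u(v)u|^2$. If it vanishes at $v$, then $v\in Z$ and $W_e\xi=0$. So $\xi=0$, and then $v\otimes v=0$. Thus the quartic part is positive definite, which gives the lower bound. □

**Proposition 10** *Let $\rho\in[0,1]^k$.*

*(a) If $\mathcal P$ accepts $\rho$, some Lipschitz arc $x:[0,1]\to Z$ joins $A(\rho)$ to $0$ with $x'\in U$ a.e.*

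*(b) In all cases there are Lipschitz arcs $x:[0,1]\to\mathbb R^n$ which join $A(\rho)$ to $0$, with $x'\in U$ a.e. and $\max_t g(x(t))$ arbitrarily small.*

*(c) If, for some $T$, an absolutely continuous arc $x:[0,T]\to Z$ joins $A(\rho)$ to $0$ with $x'\in V$ a.e., then $\mathcal P$ accepts $\rho$.*

**Proof:** For $r\ge0$, the displacement $W_er$ can be performed in time $\sigma(r)$: use the velocity $W_e\mathbf e_i$ during a time $r_i$, for $i=1,\dots,d$. Apart from the debt, only the blocks at the ends of $e$ change.

Take a run of $\Gamma$, with successive registers $\eta_0=(\rho,1,1),\eta_1,\dots$ Starting from $A(\rho)$, perform the displacements $W_{e_j}(\mu_{j-1}\iota(\eta_{j-1}))$ for $j=1,2,\dots$ By (4), after the $j$-th one the only nonzero block sits at the head of $e_j$ and equals $\mu_j\iota(\eta_j)$. So the arc stays in $Z$. The total time is the duration of the run. This is finite, so $\mu_j\to0$. The arc therefore ends with all blocks zero, and with debt equal to $\mu_0$ minus the payment.

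(a) Use a run with payment $\mu_0$, given by Proposition 8. Then rest at $0$ until time $1$.

(b) First use the run which repeats the idle loop forever. It has duration $5\mu_0$, and leads to the point with zero blocks and debt $\mu_0$.

Let $f_1,\dots,f_4$ be the pieces of a paying loop, and let $r:=\iota(0)$. Then $M_{f_l}r=r$ for each $l$. So $\sum_lW_{f_l}r$ has zero blocks and last coordinate $-1$. Given $j\in\mathbb N$, perform $j$ times the four displacements $(\mu_0/j)W_{f_l}r$. This leads to $0$ in time $4\mu_0$, while all blocks remain $O(1/j)$. Then rest until time $1$. Along this arc, $g=O(j^{-4})$.

(c) Put $\Sigma(t):=\sum_q\sigma(x_q(t))$. Where $x'=W_e\xi$, we have $\Sigma'=(\theta_e-1)\sigma(\xi)\le0$. Since $\Sigma(T)=0$,

$$\Sigma\ \text{ is nonincreasing and nonnegative.} \tag{8}$$

Let $O\subset(0,T)$ be the open set of times at which two blocks of $x$ are nonzero. For a.e. $t$, $x_q(t)=0$ implies $x_q'(t)=0$. On the other hand, by (4), a nonzero vector $W_e\xi$ with $\xi\ge0$ has nonzero blocks at both ends of $e$. Hence $x'=0$ a.e. outside $O$.

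Let $(t_1,t_2)$ be a component of $O$. On it the pair of nonzero blocks is constant. It consists of the ends of a unique edge $e:p\to q$, and only the velocities of this edge can be used. Thus

$$x(t_2)=x(t_1)+W_er\qquad\text{for some } r\ge0.$$

Here $r\neq0$, since otherwise $x$ would be constant on $[t_1,t_2]$.

At each of the times $t_1,t_2$ at most one block is nonzero. So $\sigma(x_q(t_1))$ equals $0$ or $\Sigma(t_1)$, and is nonnegative by (8). It follows that $\sigma(x_q(t_2))\ge\theta_e\sigma(r)>0$. Then $x_q(t_2)\ne0$, which forces $x_p(t_2)=0$. In turn $x_p(t_1)=r\ne0$, which forces $x_q(t_1)=0$. We have proved that

$$\begin{aligned}&\text{the only nonzero block of }x(t_1)\text{ is }x_p(t_1)=r\ge0,\\ &\text{the only nonzero block of }x(t_2)\text{ is }x_q(t_2)=M_er.\end{aligned} \tag{9}$$

In particular $\Sigma(t_1)=\sigma(r)>0$ and $\Sigma(t_2)>0$.

The variation of $x$ on $(t_1,t_2)$, in the $\ell^1$ norm, is at least $\sigma(r)=\Sigma(t_1)$. By (8), its variation on each earlier component is also at least $\Sigma(t_1)$. So each component is preceded by only finitely many others. The arc is constant before the first component and between consecutive ones. There are infinitely many components, since otherwise $\Sigma(T)>0$.

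By (9), the edges $e_1,e_2,\dots$ of the successive components form a path from $q_0$. Put $\eta_0:=(\rho,1,1)$ and $\eta_j:=\Psi_{e_j}(\eta_{j-1})$. By (4) and induction, the vector $r$ of the $j$-th component is $\mu_{j-1}\iota(\eta_{j-1})$. It is nonnegative, so $\eta_{j-1}\in[0,1]^{k+2}$. The path is therefore a run. Since $x'=0$ a.e. outside $O$,

$$\mu_0=x_*(0)-x_*(T)=\sum_j\delta_{e_j}\mu_{j-1}.$$

By Proposition 8, $\mathcal P$ accepts $\rho$. □

The last construction is needed only for the dichotomy.

**Proposition 11** *There are 1-Lipschitz functions $y_\omega:[0,1]\to[0,1/2]$, for $\omega\in2^{\mathbb N}$, such that:*

*(a) the map $(t,\omega)\mapsto(t,y_\omega(t))$ is continuous and injective;*

*(b) $y_\omega$ is constant on $[0,2^{-N(\omega)}]$, and $|y_\omega'|=1$ a.e. on $[2^{-N(\omega)},1]$, where $2^{-\infty}=0$.*

**Proof:** Let $k_j\ge j$ be the position of the $j$-th one of $\omega$, if it exists. For such $j$, put $z_\omega(t):=dist(t,4^{-k_j}\mathbb Z)$ on $[2^{-j},2^{1-j}]$. Put $z_\omega:=0$ elsewhere. This function vanishes at the endpoints of all these intervals. Define

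$$y_\omega(t):=\sum_k\omega_k4^{-k}+z_\omega(t).$$

Then $0\le y_\omega\le\frac13+\frac18$, and (b) holds.

Suppose that $\omega$ and $\omega'$ first differ at position $k$, with $\omega_k=1$. The difference of the constant terms lies between $\frac23 4^{-k}$ and $\frac43 4^{-k}$. Wherever $z_\omega\ne z_{\omega'}$, we have $z_\omega\le\frac12 4^{-k}$ and $z_{\omega'}\le\frac18 4^{-k}$. Hence

$$\tfrac12\,4^{-k}\le y_\omega-y_{\omega'}\le2\cdot4^{-k}\quad\text{on }[0,1],$$

which gives (a). □

## 4 Main results

By a *quartic lagrangian* we mean $L(s,v)=g(s)+h(v)$, where $g,h\ge0$ are polynomials of degree four with integer coefficients, $h(0)=0$, and $h(v)\ge c_1|v|^4-c_2$ with $c_1>0$. Such an $h$ is superlinear and convex at zero. We denote by $Sol(L)$ the set of those $A\in\mathbb R^n$ for which $(\mathcal{CVP})$ is solvable, with $[a,b]=[0,1]$ and $B=0$.

**Theorem 12** *For every program $\mathcal P$ with $k$ registers there are $n$, a quartic lagrangian $L$ and an injective rational affine map $A:\mathbb R^k\to\mathbb R^n$ with the following property. For each $\rho\in[0,1]^k$, the infimum of $I$ over the arcs on $[0,1]$ joining $A(\rho)$ to $0$ is zero, and*

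$$A(\rho)\in Sol(L)\iff\mathcal P\text{ accepts }\rho.$$

**Proof:** Take $g$ from (5), and $h$ from (7) multiplied by a common denominator. The infimum is zero by Proposition 10(b). By Proposition 9, an arc has zero cost exactly when it stays in $Z$ and $x'\in U$ a.e. Now apply Proposition 10(a) and (c). □

**Theorem 13** *There are a quartic lagrangian $L$, with $n=441$, and an injective rational affine map $A_0:\mathbb R^2\to\mathbb R^{441}$ such that:*

*(a) for every analytic $E\subset[0,1]$ there is $c\in[0,1]$ with*

$$E=\{y\in[0,1]:A_0(y,c)\in Sol(L)\};$$

*(b) the set $Sol(L)$ is complete analytic, and in particular is not Borel;*

*(c) there is no Polish space $Y$ with a Borel set $R\subset\mathbb R^{441}\times Y$ such that*

$$A\in Sol(L)\iff(A,\zeta)\in R\quad\forall\,\zeta\in Y.$$

**Proof:** Apply Theorem 12 to $\mathcal P_0$, and put $A_0(y,c):=A(y,c,1/2)$. After (G3) there are $5$ vertices and $13$ edges, so $\Gamma$ has $5+3\cdot13=44$ vertices. Since $d=10$, we get $n=441$. Statement (a) is now Proposition 7.

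The space $\mathbb N^{\mathbb N}$ embeds in $[0,1]$, so (a) shows that $Sol(L)$ is analytic-hard. The arcs of finite cost are those of the form $(1-t)A+\phi(t)$ with $\phi\in W^{1,4}_0$, and their cost is continuous in $(A,\phi)$. Thus $Sol(L)$ is analytic by Proposition 5. This proves (b).

A set $R$ as in (c) would make the complement of $Sol(L)$ the projection of a Borel set. That complement would be analytic, contradicting (b). □

**Remark 14** *The theorem is optimal in two respects. By (b), only analytic sets can appear in (a). Also, a nonnegative polynomial of degree at most three has degree at most two and is convex. If it is superlinear, all its boundary value problems are solvable.*

Recall [22, Ch. 16] that $H\subset\mathbb N$ is $\Sigma^1_1$ when there is a computable relation $R$ such that

$$j\in H\iff\exists\,\alpha\in\mathbb N^{\mathbb N}\ \ \forall\, l\ \ R(j,\langle\alpha_1,\dots,\alpha_l\rangle).$$

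The $\Sigma^1_1$-complete sets are not arithmetical, nor even hyperarithmetical.

**Theorem 15** *For every $\Sigma^1_1$ set $H\subset\mathbb N$, and in particular for a complete one, there are a quartic lagrangian $L$ and a computable sequence of rational points $A_j$ such that $H=\{j:A_j\in Sol(L)\}$.*

**Proof:** Counter machines can evaluate all computable functions [17]. So there is a nondeterministic counter machine which, on input $j$, does the following for $l=1,2,\dots$ It guesses $\alpha_l$ by means of an incrementing loop, and evaluates $R(j,\langle\alpha_1,\dots,\alpha_l\rangle)$. It halts if the relation fails, and otherwise executes a marked instruction. Some computation executes this instruction infinitely often if and only if $j\in H$.

Represent a counter with value $i\ge0$ by the register $w=2^{-i}$. An increment is $w\mapsto w/2$. A decrement is $w\mapsto2w$, which stays in $[0,1]$ exactly when $i\ge1$. A test for zero is $w\mapsto3w-2$, which stays in $[0,1]$ exactly when $i=0$, and then fixes $w$.

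The machine thus becomes a program which accepts $(2^{-j},1,\dots,1)$ exactly when $j\in H$. Apply Theorem 12, with $A_j:=A(2^{-j},1,\dots,1)$. □

We turn to the dichotomy. Let $C^\infty_+$ be the Polish space of nonnegative smooth functions on $\mathbb R^n$, with locally uniform convergence of all derivatives.

**Theorem 16** *Let $h:\mathbb R^n\to[0,\infty]$ be lsc, superlinear and convex at zero. Consider $(\mathcal{CVP})$ for $L=g+h$.*

*(a) If $h$ is almost convex, the problem is solvable for all $g\in C^\infty_+$ and all boundary data.*

*(b) Otherwise there are $a,b,A,B$ such that the set of those $g\in C^\infty_+$ for which the problem is solvable is complete analytic.*

**Proof:** Part (a) is a case of Proposition 2.

For (b), take $\bar v,\bar w,m$ from Proposition 3, and write $(t,y)$ for the point $t\bar v+y\bar w$. Let $[a,b]=[-1,2]$, $A=(-1,0)$ and $B=(2,0)$. The set in question is analytic by Proposition 5. For nonempty compact $K\subset2^{\mathbb N}$, put

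$$\Omega_K:=\big(([-1,0]\cup[1,2])\times[-1,1]\big)\cup\{(t,y_\omega(t)):t\in[0,1],\ \omega\in K\}.$$

This compact set depends continuously on $K$. Let $(D_j)$ list the open balls with rational center and radius. Choose smooth $\phi_j\ge0$, positive exactly on $D_j$, with $\|\phi_j\|_{C^j}\le2^{-j}$. Then

$$g_K:=\sum_j\min\{1,dist(\Omega_K,D_j)\}\,\phi_j$$

vanishes exactly on $\Omega_K$, and $K\mapsto g_K\in C^\infty_+$ is continuous. By Proposition 4, it suffices to prove that the problem with potential $g_K$ is solvable if and only if $K$ meets $G$.

Proposition 3, applied to the distribution of $x'$, gives $\int h(x')\,dt\ge3m$ for every admissible arc.

For $\omega\in G$, extend $y_\omega$ to $[-1,2]$ with slopes $\pm1$, so that it vanishes at both ends. Put $x_\omega(t):=(t,y_\omega(t))$. Each slope is used half of the time, so $\int h(x_\omega')\,dt=3m$. Moreover $x_\omega(t)\in\Omega_K$ for $t\notin[0,1]$. Since $G$ is dense, we may let $\omega$ tend to a point of $K$, and then $\int g_K(x_\omega)\,dt\to0$. So the infimum is $3m$, and $x_\omega$ attains it if $\omega\in K\cap G$.

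Conversely, a minimizer $x$ stays in $\Omega_K$ and satisfies $\int h(x')\,dt=3m$. By Proposition 3, $x(t)=(t,y(t))$ with $|y'|\ge1$ a.e. For $0<t<1$ we have $y(t)=y_{\omega(t)}(t)$ with $\omega(t)\in K$. By Proposition 11(a) and compactness, $\omega(\cdot)$ is continuous, and hence constant. By Proposition 11(b), its value lies in $G$. □

**Theorem 17** *Let $L:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ be continuous and superlinear, with each $L(s,\cdot)$ convex at zero. Consider $(\mathcal{CVP})$ for the lagrangian $L+g$, under the constraint $x(t)\in\Omega$.*

*(a) If each $L(s,\cdot)$ is almost convex, the problem is solvable for all bounded lsc $g\ge0$, all compact $\Omega$ and all boundary data.*

*(b) Otherwise there are a bounded lsc $g\ge0$ and $a,b,A,B$ such that the set of compact $\Omega$ for which the problem is solvable is analytic-hard, and hence not Borel.*

**Proof:** Again (a) is a case of Proposition 2.

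In (b) we may assume that $h:=L(0,\cdot)$ is not almost convex. Subtracting from $L$ an affine function of $v$ changes $I$ by a constant, and preserves the failure of almost convexity. By convexity at zero, we may therefore assume $h\ge h(0)=0$, with $L$ now only bounded below. Likewise it suffices to find a bounded lsc $g$ of any sign. Take $\bar v,\bar w,m$ from Proposition 3.

*A length for which zigzags are shorter than segments.* Let $\varphi$ be the bipolar of $r\mapsto h(r\bar v)$. Then $\varphi(1)=\int h\,d\nu$ for some probability measure $\nu$ on the line $\mathbb R\bar v$ with barycenter $\bar v$. So $\varphi(1)>m$ by Proposition 3. If $p$ is a subgradient of $\varphi$ at $1$, then

$$h(r\bar v)\ge pr-(p-\varphi(1))\qquad\forall\,r. \tag{10}$$

Taking $r=0$ gives $p-\varphi(1)\ge0$. Fix $c_0$ with $p-\varphi(1)<c_0<p-m$. By continuity and superlinearity, there is a closed ball $D$ around $0$ such that $L+c_0$ has a positive lower bound on $D\times\mathbb R^n$. For $s\in D$, $w\ne0$ and $c\ge c_0$, consider the classical Jacobi length element

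$$J(s,w,c):=\min_{\tau>0}\ \tau\,\big(L(s,w/\tau)+c\big). \tag{11}$$

The expression being minimized tends to $\infty$ as $\tau\to0$ and as $\tau\to\infty$, locally uniformly in $(s,w,c)$. So the minimizing $\tau$ stay locally in a compact subset of $(0,\infty)$. It follows that $J$ is positive, continuous and positively homogeneous of degree one in $w$, and that it increases strictly to $\infty$ with $c$.

Put $J_\pm(s):=J(s,\bar v\pm\bar w,c_0)$. By (10),

$$J(0,\bar v,c_0)\ge p>m+c_0\ge\tfrac12\big(J_+(0)+J_-(0)\big).$$

After shrinking $D$ we obtain

$$J(s,\bar v,c_0)>\tfrac12\big(J_+(s)+J_-(s)\big)\qquad\forall\,s\in D. \tag{12}$$

*The potential.* Extend each $y_\omega$ affinely to $[-1,0]$ and to $[1,2]$, with $y_\omega(-1)=y_\omega(2)=0$. Fix $\kappa>0$ so small that all the curves

$$\gamma_\omega(r):=\kappa\,(r\bar v+y_\omega(r)\bar w),\qquad r\in[-1,2],$$

lie in $D$. They have common endpoints $A,B$ and are otherwise disjoint. With $\chi(r):=\max\{0,-r(1+r)\}$ and $c\ge0$, put

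$$\ell(\omega,c):=\int_{-1}^2J\big(\gamma_\omega,\gamma_\omega',c_0+c\chi\big)\,dr.$$

Let $\ell_0(\omega,c)$ be the same integral, with the integrand replaced on $[0,1]$ by

$$\tfrac\kappa2\big[(1+y_\omega')\,J_+(\gamma_\omega)+(1-y_\omega')\,J_-(\gamma_\omega)\big].$$

The two integrands agree where $|y'_\omega|=1$. The difference $\Delta(\omega):=\ell(\omega,c)-\ell_0(\omega,c)$ does not depend on $c$. By (12) and Proposition 11(b), there is a constant $C$ such that

$$\Delta=0\ \text{ on }G,\qquad 0<\Delta(\omega)\le C\,2^{-N(\omega)}\ \text{ for }\omega\notin G. \tag{13}$$

The function $\ell_0$ is continuous, because $y_\omega$ depends continuously on $\omega$ in the uniform norm, and $y'_\omega$ does so in the weak\* topology. Also, $\ell_0$ increases strictly to $\infty$ with $c$. Let $\ell^*:=\max_\omega\ell_0(\omega,0)$. The equation $\ell_0(\omega,c(\omega))=\ell^*$ then defines a continuous function $c(\omega)\ge0$.

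By Tietze's theorem, there is a bounded continuous function $g$ with

$$g(\gamma_\omega(r))=c_0+c(\omega)\chi(r).$$

Lower its value at the single point $A$, from $c_0$ to $-L(A,0)$. Then $g$ is lsc, and resting at $A$ costs nothing. For a.e. $r\in(-1,2)$ put $j_\omega(r):=J(\gamma_\omega(r),\gamma'_\omega(r),g(\gamma_\omega(r)))$, and put $j_\omega:=0$ on the remaining null set. We have

$$\int_{-1}^2j_\omega\,dr=\ell^*+\Delta(\omega).$$

*The constrained problems.* For nonempty compact $K\subset2^{\mathbb N}$, let $\Omega_K$ now be the union of the curves $\gamma_\omega$ with $\omega\in K$. It depends continuously on $K$.

Let $\tau_\omega(r)$ be the least minimizer in (11) corresponding to $j_\omega(r)$. It is measurable in $r$, and lies in an interval $[\tau_0,\tau_1]\subset(0,\infty)$ independent of $\omega$. Choose $b-a=3\tau_1$. The arc which first rests at $A$, and then follows $\gamma_\omega$ with $dt=\tau_\omega(r)\,dr$, has cost $\ell^*+\Delta(\omega)$.

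Conversely, let $x$ be an admissible arc in $\Omega_K$. Its integrand is nonnegative a.e., since $x'=0$ a.e. on $\{x=A\}$. On some time interval, $x$ goes from $A$ to $B$ without meeting these points in between. As $K$ is totally disconnected, on this interval $x(t)=\gamma_\omega(r(t))$ for a single $\omega\in K$, with $r(\cdot)$ absolutely continuous. Almost everywhere on it,

$$L(x,x')+g(x)\ge j_\omega(r)\,r'.$$

Indeed, this follows from (11) with $\tau=1/r'$ where $r'>0$, and from nonnegativity elsewhere. Integrating, the cost of $x$ is at least $\ell^*+\Delta(\omega)$.

So the problem with constraint $\Omega_K$ is solvable exactly when $\Delta$ attains its infimum on $K$.

Let $K_0$ consist of the zero sequence together with, for each $j\in\mathbb N$, the sequence made of $j$ zeros, then $j$ ones, then zeros. It is compact and disjoint from $G$, and $\inf_{K_0}\Delta=0$. By (13), the problem with constraint $\Omega_{K\cup K_0}$ is solvable if and only if $K$ meets $G$. Proposition 4 completes the proof. □

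## 5 Examples of application

**Example 18** $(n=2)$ Let

$$h(v):=v_1^2(1-v_1)^2+v_2^2(1-v_2)^2.$$

This function is superlinear and convex at zero. It is not almost convex: $h^{**}$ vanishes at $(1,1/2)$, while on the ray through this point $h$ vanishes only at the origin. By Theorem 16, for suitable boundary data the smooth potentials $g\ge0$ admitting a minimizer form a complete analytic set. In dimension one, alternative (b) of that theorem never occurs.

In the next two examples, $g,Z,U,V$ are those built from $\mathcal P_0$, the map $A_0$ is that of Theorem 13, and $S$ is the set (3). By Proposition 7, $S$ is not Borel.

List the nonzero elements of $U$ as $\bar u_1,\dots,\bar u_m$, and put $w_j:=R^j\bar u_j$. Take the integer $R$ so large that, in any sum of distinct $w_j$, a block is nonzero whenever it is nonzero in one of the terms. This is possible because the last such term dominates the others.

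If such a sum lies in $Z$, all its terms come from one edge, so it lies in $V$. Moreover, an absolutely continuous arc in $Z$ has $x'\in Z$ a.e. Therefore Proposition 10(c) applies to every arc in $Z$ satisfying

$$x'=\sum_j u_jw_j,\qquad u\in\{0,1\}^m. \tag{14}$$

In the other direction, the arcs of Proposition 10(a) and (b) can be travelled with the faster velocities $w_j$. So they become solutions of (14), of duration at most $1$.

**Example 19** (Double wells with a polynomial potential.) Take the state $(\zeta,\rho,r)\in\mathbb R^m\times\mathbb R^2\times\mathbb R$, and put $X:=A_0(\rho)+\sum_j\zeta_jw_j$. Let

- $h_1(v):=\sum_{i=1}^{m+3}v_i^2(1-v_i)^2$,
- $g_1:=(1-r)^2\big(g(X)+r^2|X|^2\big)$, a polynomial of degree six,
- $[a,b]=[0,3]$, $A=(0,\rho,0)$ and $B=((1,\dots,1),\rho,1)$, with $\rho\in[0,1]^2$.

Then the problem for $g_1+h_1$ is solvable if and only if $\rho\in S$.

Indeed, first let $X$ follow one of the arcs of Proposition 10(a) or (b), with $\zeta'=u$ as in (14) and $r=0$. At the end, $X=0$ and each $\zeta_j\le1$. Next raise $r$ to $1$, and then raise each $\zeta_j$ to $1$, always at unit speed. This shows that the infimum is zero, and that it is attained when $\rho\in S$.

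Conversely, along an arc of zero cost each coordinate has derivative $0$ or $1$, so $\rho$ is constant. Let $t_0$ be the last time at which $r=0$. Then $X\in Z$ up to time $t_0$, and $X=0$ immediately afterwards. Hence $X(t_0)=0$, and Proposition 10(c) gives $\rho\in S$.

**Example 20** (A bilinear control system.) Consider

$$x'=-\sum_ju_jw_j,\qquad z'=g(x),\qquad (x,z)(0)=(0,0),$$

with measurable controls $u(t)\in\{0,1\}^m$. We have $z(T)=0$ exactly when $x$ stays in $Z$ up to time $T$. Reverse time in (14), and let $\rho\in[0,1]^2$. The point $(A_0(\rho),0)$ is attainable at time $1$ if $\rho\in S$, and at no time if $\rho\notin S$.

Let $\xi$ be the vector formed by $z$ and all the monomials in $x$ of degree at most four. It satisfies a bilinear system

$$\xi'=\Big(N_0+\sum_ju_jN_j\Big)\,\xi,\qquad u\in\{0,1\}^m,$$

with strictly triangular rational matrices. By the above, its attainable set at time $1$ from $\xi(0)$ is not Borel. The minimum time needed to reach a point from $\xi(0)$ is not a Borel function of that point. In contrast, the attainable sets of linear systems with compact control sets are compact [19].

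## References

[1] R. Alur and T. A. Henzinger, A really temporal logic, *J. ACM* 41, 1994, pp. 181–204.

[2] A. Andretta and A. Marcone, Projective sets and ordinary differential equations, *Trans. Amer. Math. Soc.* 353, 2001, pp. 41–76.

[3] E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, *J. Comput. System Sci.* 57, 1998, pp. 389–398.

[4] J. M. Ball and F. Murat, $W^{1,p}$-quasiconvexity and variational problems for multiple integrals, *J. Funct. Anal.* 58, 1984, pp. 225–253.

[5] O. Bournez, Achilles and the tortoise climbing up the hyper-arithmetical hierarchy, *Theoret. Comput. Sci.* 210, 1999, pp. 21–71.

[6] C. Carlota and S. Chá, *An existence result for non-convex optimal control problems,* Cima-ue, Évora.

[7] C. Carlota and A. Ornelas, Existence of vector minimizers for nonconvex 1-dim integrals with almost convex Lagrangian, *J. Diff. Eqs.* 243, 2007, pp. 414–426.

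[8] A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990, pp. 97–106.

[9] A. Cellina and A. Ornelas, Existence of solutions to differential inclusions and to time optimal control problems in the autonomous case, *SIAM J. Control Optim.* 42, 2003, pp. 260–265.

[10] L. Cesari, *Optimization – theory and applications,* Springer–Verlag, New York 1983.

[11] J.–M. Coron, L. Deng and X. Zhang, A Palais–Smale type condition for optimal control problems, arXiv:2610.13070, 2026.

[12] O. Finkel, Borel hierarchy and omega context free languages, *Theoret. Comput. Sci.* 290, 2003, pp. 1385–1405.

[13] N. Fusco, P. Marcellini and A. Ornelas, Existence of minimizers for some non convex one-dimensional integrals, *Portugal. Math.* 55, 1998, pp. 167–185.

[14] A. S. Kechris, *Classical descriptive set theory,* Springer–Verlag, New York 1995.

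[15] S. N. Krishna, A. Kumar, F. Somenzi, B. Touri and A. Trivedi, The reach-avoid problem for constant-rate multi-mode systems, arXiv:1707.04151, 2017.

[16] C. Marcelli, Necessary and sufficient conditions for optimality of nonconvex, noncoercive autonomous variational problems with constraints, *Trans. Amer. Math. Soc.* 360, 2008, pp. 5201–5227.

[17] M. Minsky, *Computation: finite and infinite machines,* Prentice–Hall, Englewood Cliffs 1967.

[18] C. Moore, Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.* 64, 1990, pp. 2354–2357.

[19] L. W. Neustadt, The existence of optimal controls in the absence of convexity conditions, *J. Math. Anal. Appl.* 7, 1963, pp. 110–117.

[20] J.–P. Raymond, Existence theorems in optimal control problems without convexity assumptions, *J. Optim. Theory Appl.* 67, 1990, pp. 109–132.

[21] R. T. Rockafellar and R. J.–B. Wets, *Variational analysis,* Springer–Verlag, Berlin 1998.

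[22] H. Rogers, *Theory of recursive functions and effective computability,* McGraw–Hill, New York 1967.

[23] A. J. Zaslavski, Generic existence of solutions of nonconvex optimal control problems, *Abstr. Appl. Anal.* 2005, pp. 375–421.
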